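# The Exact Reach of Plug-in Contrastive Estimators of Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution-free lower confidence bound on mutual information (MI) computed from $N$ pairs cannot exceed about $2\log N$ nats. Plug-in estimators such as InfoNCE-anchor aim to avoid this limit by learning the density ratio $r$ and averaging its logarithm. In this paper, we determine how far they can go. The critical sample size is the root $N_*$ of $N\,\mathbb E\min\{1,N/r\}=1$, for every joint law whose pointwise MI has finite variance. Well below $N_*$, every estimator fails, even one that is given $r$ exactly up to a constant factor. Above $N_*$, InfoNCE-anchor recovers that factor, provided the anchor weight equals the number of negatives. For high-dimensional memoryless sources, we obtain a sharp threshold that also holds when a whole polynomial critic is learned. For weakly correlated Gaussians, the threshold is $(3+2\sqrt2)\log N\approx5.83\log N$ nats, whereas the default anchor weight already fails just beyond $4\log N$.

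## 1 Introduction

Contrastive estimators of MI are attractive because they model only the dependence between two variables and leave the marginals unspecified. Their weakness appears when the MI is large. The InfoNCE value (van den Oord et al., 2018) is at most the logarithm of the batch size. More generally, McAllester & Stratos (2020) proved that a distribution-free lower confidence bound from $N$ pairs is, with high probability, at most $2\log N+5$.

Ryu et al. (2025) argue that plug-in estimators escape this difficulty. They add an anchor class to InfoNCE, show that the population objective then identifies the density ratio, and report accurate estimates beyond the logarithm of the batch size. Their theory does not address finite samples. This leaves the main question open: *if the critic class contains the true ratio, how much information can be measured from $N$ pairs?*

In this paper, we answer the question for each joint law separately. The answer depends on the expected number of pairs that the true critic misclassifies, among the $N$ matched and roughly $N^2$ mismatched pairs. The sample size $N_*$ at which this number reaches one is the sample complexity, up to universal constants and the cost of averaging the pointwise MI (Theorem 1).

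Our main technical result is the lower bound (Theorem 2). For $N\ll N_*$, we construct laws whose density ratio is exactly proportional to the given one, whose MI is much smaller, and whose samples cannot be distinguished from the real data. No assumption on a critic class with a free bias can exclude these laws.

We then show that InfoNCE-anchor with a balanced anchor attains the limit (Theorem 3). In high dimension, this gives a sharp phase transition governed by Rényi divergences of order below one (Theorem 5). Table 1 shows the result for the usual Gaussian benchmark.

**Table 1.** The value of $I/\log N$ at which estimation breaks down, for $n$ independent Gaussian coordinate pairs with correlation $\rho$, as $n\to\infty$ and then $\rho\to0$. Here $K$ is the number of negatives and $\nu$ is the anchor weight.

| Estimator | Threshold | Reference |
|---|---|---|
| InfoNCE value | $\le1$ | van den Oord et al. (2018) |
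| Any distribution-free lower bound | $\le2$ | McAllester & Stratos (2020) |
| InfoNCE-anchor, $K=N-1$, $\nu=1$ | $\le4$ | Proposition 7 |
| InfoNCE-anchor, $K=\nu\approx N^\gamma$ | $(1+\sqrt{1+\gamma})^2$ | Theorem 5(a,b) |
| InfoNCE-anchor, $K=\nu=N-1$ | $3+2\sqrt2$ | Theorem 5(a,b) |
| Any estimator that knows only the ratio up to a constant | $\le3+2\sqrt2$ | Theorem 5(c) |

Proofs are collected in Appendix A. We use natural logarithms, and $c,C$ denote positive universal constants.

## 2 Preliminaries

Let $P$ be a law on a product of two standard Borel spaces, and let $Q=P_X\otimes P_Y$. We assume that $r=dP/dQ$ exists and that
$$I(P)=\mathbb E_P\log r,\qquad V(P)=\operatorname{Var}_P\log r$$
are finite. After setting $r=0$ on a null set of rows and columns, we have
$$\int r(x',y)\,P_X(dx')\le1,\qquad \int r(x,y')\,P_Y(dy')\le1\qquad\text{for all }x,y.\tag{1}$$
The data are $N$ independent pairs $(x_i,y_i)\sim P$.

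### 2.1 The InfoNCE-anchor Estimator

Variational estimators report the value of a lower bound on MI (Poole et al., 2019). Plug-in estimators (Tsai et al., 2020; Letizia et al., 2024; Ryu et al., 2025; Stellwag et al., 2026) instead fit a ratio model $g$, whose logarithm is called the critic, and report
$$\hat I(g)=\frac1N\sum_{i=1}^N\log g(x_i,y_i).$$

Partition the data into batches of size $K+1\ge2$. Let $\mathcal N_i$ consist of the other $K$ indices in the batch of $i$. Let $\mathcal N_i^+$ be obtained from $\mathcal N_i$ by replacing the cyclic predecessor of $i$ with $i$ itself. Write
$$S_i(g)=\sum_{j\in\mathcal N_i}g(x_j,y_i),\qquad S_i^+(g)=\sum_{j\in\mathcal N_i^+}g(x_j,y_i).$$
Up to a constant factor, the minibatch InfoNCE-anchor loss with anchor weight $\nu>0$ is
$$L(g)=\sum_{i=1}^N\left[\log\frac{\nu+S_i^+(g)}{g(x_i,y_i)}+\frac\nu K\log\frac{\nu+S_i(g)}{\nu}\right].\tag{2}$$
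The first term asks a classifier to find the partner of $y_i$. The second asks it to select the anchor when no partner is present. Ryu et al. use $\nu=1$ by default. The same classification problem appears in Miller et al. (2022), whose odds parameter corresponds to $K/\nu$.

### 2.2 What a Well-Specified Critic Provides

If $r$ is known exactly, $\hat I(r)$ has mean squared error $V(P)/N$, however large the MI is. Practical critics have a free additive bias. The smallest well-specified class with such a bias is $\{e^br:b\in\mathbb R\}$, and it is well specified for all laws in
$$\mathcal M(r)=\bigl\{P':\ dP'=e^b\,r\,d(P'_X\otimes P'_Y)\text{ for some }b\in\mathbb R\bigr\}.$$
A lower bound over $\mathcal M(r)$ therefore applies to every well-specified class with a free bias.

Knowing $r$ only up to a function of $y$, which is all that InfoNCE identifies, cannot overcome the $2\log N$ limit. This follows from the birthday argument of McAllester & Stratos. Draw $m$ points from $P_X$, let $X$ be uniform over them, and draw $Y$ from $P_{Y|X}$. The new ratio is $r$ times a function of $y$, and the MI is at most $\log m$. Averaged over the $m$ points, the law of the sample is within total variation distance $N^2/(2m)$ of $P^{\otimes N}$.

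The model $\mathcal M(r)$ is far more rigid, because both marginals must solve integral equations. For example, if $r$ is a finite invertible matrix, then $P$ is the only member whose marginals have full support.

## 3 The Sample Complexity of Plug-in Estimation

Define the *overlap* at level $t>0$ by
$$\omega(t)=\mathbb E_P\min\{1,t/r\}=\mathbb E_Q\min\{r,t\}=P(r\le t)+t\,Q(r>t).\tag{3}$$
It is positive, continuous and nondecreasing, and $\omega(at)\le a\,\omega(t)$ for $a\ge1$. Let $N_*(P)\ge1$ be the unique real solution of
$$N_*\,\omega(N_*)=1.$$
For example, if $X=Y$ is uniform on a finite set, then $N_*=e^{I/2}$.

We measure difficulty at a single law through confidence intervals. Let $\mathsf N_v(P)$ be the least $N\ge1$ for which some interval computed from $N$ pairs has the following two properties. The procedure may depend on $r$ and $v$.

- It contains $I(P')$ with probability at least $0.9$ under every $P'\in\mathcal M(r)$ with $V(P')\le v$.
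- It has length at most one with probability at least $0.9$ under $P$.

**Theorem 1 (Sample complexity).** *For every $P$ and every $v\ge100\,V(P)$,*
$$c\,\bigl(N_*(P)+v\bigr)\ \le\ \mathsf N_v(P)+v\ \le\ C\,\bigl(N_*(P)+v\bigr).$$
*The upper bound is attained by inverting the stationarity equation of (2) with $K=\nu=N-1$.*

The theorem needs no smoothness, no bound on $r$ and no restriction on dimension. In the examples of Section 3.3, $V$ grows at most linearly with the dimension and $N_*$ grows exponentially, so $\mathsf N_v\asymp N_*$ for $v=100V$.

### 3.1 A Limit on All Estimators

We write $\|\cdot\|$ for the total variation norm of a signed measure.

**Theorem 2 (Indistinguishable laws with proportional ratios).** *Let $N\ge1$, $\Delta\ge5$ and $\eta=N\omega(e^\Delta N)$. There is a random law $P'$, taking values in $\mathcal M(r)$, with the following properties.*

*(a) $\bigl\|\mathbb E[(P')^{\otimes N}]-P^{\otimes N}\bigr\|\le C\sqrt\eta$.*

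*(b) With probability at least $1-C\eta^{1/4}$,*
$$\bigl|I(P')-(I(P)-\Delta)\bigr|\le1+\sqrt{V(P)/N}.$$

*(c) With probability at least $0.98-C\sqrt\eta$, we have $V(P')\le100\,V(P)$.*

If $N\le N_*$, then $\eta\le e^\Delta N/N_*$. Hence, along any sequence with $N/N_*\to0$ and $V=O(N)$, the uncertainty in the MI diverges.

**Idea of the construction.** We plant a random collection of pairs, giving each a mass of about $e^\Delta/r$. We discard pairs that interact strongly with the others. The equations for the marginals then become diagonally dominant and can be solved exactly.

These corrections can bias the expected law by an amount that $N$ samples would detect. We remove the bias by choosing the planting intensity as the fixed point of a contraction. A second-order martingale expansion then passes from one sample to $N$ samples.

### 3.2 InfoNCE-anchor Attains the Limit When $\nu=K$

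The loss is informative only where matched and mismatched pairs overlap. This region is described by the probability measure
$$d\mu_K=\frac{\min\{1,K/r\}}{\omega(K)}\,dP.$$
For a finite-dimensional linear space $\mathcal F$ of bounded functions on $\{r>0\}$, define the *extrapolation constant*
$$\Lambda=\sup_{f\in\mathcal F\setminus\{0\}}\frac{\|f\|_\infty^2}{\mathbb E_{\mu_K}f^2}.$$
For the space of constants, $\Lambda=1$.

**Theorem 3 (Finite-sample consistency).** *Let $\nu=K$, $\Lambda<\infty$ and $0<\varepsilon\le1$. With probability at least*
$$1-\frac1{\varepsilon^2N}\left(\frac{C\Lambda^2}{\omega(K)}+V(P)\right),$$
*the map $f\mapsto L(re^f)$ has a minimizer on $\mathcal F$, and every $f\in\mathcal F$ with $L(re^f)\le L(r)$ satisfies*
$$\|f\|_\infty\le\varepsilon,\qquad|\hat I(re^f)-I(P)|\le2\varepsilon.$$

The conclusion covers a global minimizer over any class $\mathcal G$ with $r\in\mathcal G\subseteq\{re^f:f\in\mathcal F\}$. The class need not be convex, so low-rank constraints are allowed.

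The effective sample size is thus $N\omega(K)$. When it is small, changing the anchor weight or the scoring rule does not prevent the following degeneracy.

**Proposition 4 (Separation).** *Fix any $\nu>0$. With probability at least $1-N\omega(K)$, there is $K'>0$ such that the models $g_t=(r/K')^t$ satisfy $\hat I(g_t)\to\infty$ and $L(g_t)\to0$ as $t\to\infty$. On the same event, $g_t$ is a minimizing sequence for the anchored loss of every proper scoring rule whose loss for each class is continuous at the point mass on that class.*

**The role of extrapolation.** Theorem 3 has to restrict the class. For $\nu=K$, clipping $r$ at a level $\tau$ increases (2) by at most $\sum_i(K+S_i(r))/\tau$, whose mean is at most $2N^2/\tau$. A class closed under clipping therefore contains models that fit essentially as well as $r$ and report at most $2\log N+O(1)$. Theorem 3 passes this level by extrapolating from the overlap region. Theorem 2 shows that extrapolation is impossible when the sample misses that region.

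### 3.3 Application: Sharp Thresholds in High Dimension

Let $p$ be a non-product law on $\mathbb R^2$. We assume that it is either a nondegenerate Gaussian or has full support on a product of two finite sets. Let $r_1$ be its density ratio, and let $P=p^{\otimes n}$.

Fix $k$ such that $\log r_1$ is a polynomial of degree at most $k$ on the support of $p$. For Gaussians, any $k\ge2$ will do. The critic class $\mathcal P_k$ consists of all polynomials of degree at most $k$ in the $2n$ coordinates. Define
$$\psi(\alpha)=-\log\mathbb E_p\,r_1^{-\alpha},\qquad \Gamma(\kappa)=\max_{0\le\alpha\le1}\{\psi(\alpha)-\alpha\kappa\},\qquad R_*=\max_{0\le\alpha\le1}\frac{\psi(\alpha)}{1+\alpha}.$$
Here $\psi(\alpha)/\alpha$ is the Rényi divergence of order $1-\alpha$ of $p$ from $p_X\otimes p_Y$. Note that $R-\Gamma(R)$ has the same sign as $R-R_*$.

**Theorem 5 (Phase transition).** *As $n\to\infty$, we have $N_*(P)=e^{nR_*+o(n)}$. Suppose that $n^{-1}\log N\to R>0$ and $n^{-1}\log K\to\kappa$.*

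*(a) If $R>\Gamma(\kappa)$ and $\nu=K$, then (2) has a minimizer $\hat g$ over critics in $\mathcal P_k$ with probability tending to one, and $\hat I(\hat g)-I(P)\to0$ in probability. For $K=N-1$, the condition is $R>R_*$.*

*(b) If $R<\Gamma(\kappa)$, then for every $\nu>0$ the event in Proposition 4 has probability tending to one. On that event, (2) has no minimizer over critics in $\mathcal P_k$.*

*(c) If $R<R_*$, there is $\delta>0$ with the following property. Suppose an estimator is within $\delta n$ of $I(P)$ with probability tending to one under $P$. Then, along some sequence $P'\in\mathcal M(r)$, it exceeds $I(P')+\delta n$ with probability tending to one.*

Learning the whole critic thus has the same exponential cost as learning its bias alone. In part (a), the absolute error vanishes even though the MI diverges.

**Corollary 6 (Gaussians).** *Every jointly Gaussian pair of vectors with finite MI satisfies*
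$$I(P)\le(3+2\sqrt2)\log N_*(P),$$
*and the constant is optimal. For a bivariate Gaussian with correlation $\rho\to0$, we have $\psi(\alpha)/I(p)\to\alpha(1-\alpha)$ uniformly on $[0,1]$. In this limit, the boundary $R=\Gamma(\kappa)$ becomes*
$$I=\Bigl(\sqrt{\log N}+\sqrt{\log(NK)}\Bigr)^2.$$

The quantities $I$ and $N_*$ are invariant under invertible transformations of $X$ and of $Y$. The inequality therefore also covers the cubic benchmark of Ryu et al.

**The anchor weight.** Every $\nu>0$ is Fisher consistent, but the choice affects the exponent of the sample size. Let $dp_\alpha\propto r_1^{-\alpha}\,dp$. The function $\psi$ is strictly concave and vanishes at $0$ and $1$, so it has a maximizer $\alpha_0\in(0,1)$. Put
$$\Gamma_0=\psi(\alpha_0),\qquad d_0=\max\bigl\{D(p_{\alpha_0,X}\|p_X),\,D(p_{\alpha_0,Y}\|p_Y)\bigr\}.$$

**Proposition 7.** *Let $K=N-1$, $\nu=1$ and $\Gamma_0/2<R<\Gamma_0-d_0$. Let $\hat g$ minimize (2) over $\{e^br:b\in\mathbb R\}$. For some $\delta>0$, we have $\hat I(\hat g)\le I(P)-\delta n$ with probability tending to one. For Gaussians with $\rho\to0$, we have $\Gamma_0/I(p)\to1/4$ and $d_0/I(p)\to0$.*

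Fix any ratio $I/\log N$ strictly between $4$ and $3+2\sqrt2$, and take $\rho$ sufficiently small. The default weight then misses a constant fraction of the MI, while $\nu=K$ has vanishing error on the same data.

### 3.4 Discussion on Existing Results

**Limits of MI estimation.** McAllester & Stratos (2020) require validity over all laws, so their result does not constrain a method that relies on a well-specified critic. The same holds for the distribution-free arguments of Foresti et al. (2026). Song & Ermon (2020) prove exponential variance bounds for particular estimators. Sreekumar & Goldfeld (2022) give convergence rates for neural estimators over regularity classes. Theorem 2 applies to all estimators, at each law, with the ratio fixed up to one scalar.

**Normalizing constants.** Given independent samples from two distributions, overlap is known to govern the estimation of the ratio of their normalizing constants (Bennett, 1976; Meng & Wong, 1996). Chehab et al. (2023) show that the asymptotic error can be exponentially large, and Micaletto (2026) gives finite-sample bounds. Rhodes et al. (2020) call the corresponding difficulty in ratio estimation the density chasm. Our use of overlap comes from this literature.

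The MI problem differs in two ways. The $N^2$ negatives are dependent, since they are built from the $N$ positives. Also, one distribution must be the product of the marginals of the other, so a lower bound cannot perturb the two separately.

**Techniques.** Proposition 4 is an instance of complete separation (Albert & Anderson, 1984). See Bangachev et al. (2025) for the geometry of zero contrastive loss. The localization step for Theorem 3 follows the analysis of logistic regression by Bach (2010). The exponent of $\omega$ is computed by the tilting argument of Chernoff (1952).

## 4 Concluding Remarks

A well-specified plug-in estimator can measure more information than any distribution-free bound can certify. Its own limit is set by the overlap equation $N\omega(N)=1$, and InfoNCE-anchor attains this limit with $K=\nu=N-1$.

Our upper bounds concern minimizers over well-specified classes, and they do not address training dynamics. Our lower bound uses finitely supported alternatives, so it does not apply to methods that assume, for example, Gaussian marginals. It shows that going below $N_*$ samples requires knowledge beyond the shape of the density ratio.

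## A Deferred Proofs

We use the following form of the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1, applied coordinatewise). Let $F$ be a square-integrable, vector-valued function of independent variables, and let $F^{(k)}$ not depend on the $k$th variable. Then
$$\mathbb E|F-\mathbb EF|^2\le\sum_k\mathbb E|F-F^{(k)}|^2.$$

### A.1 Proof of Theorem 2

We may assume that $\eta\le1$. Put $\lambda=e^{-\Delta}<1/100$ and $s=\lambda r$. Choose a positive integer $M$ with $NP(s>M/2)\le\eta$, and let $A=\{N<s\le M/2\}$. Since $\eta=N\,\mathbb E_P\min\{1,N/s\}$, we have
$$P(A^c)\le\frac{2\eta}N,\qquad\int_A\frac{dP}s\le\frac\eta{N^2}.\tag{4}$$
For $z=(x,y)$ and $z'=(x',y')$, define the symmetric interaction
$$\chi(z,z')=s(x,y')+s(x',y).$$
By (1), $\int\chi(z,z')\,P(dz')\le2\lambda$ for every $z$.

**Step 1: Exact solutions on sparse families.** Consider a finite family of points $z_i=(x_i,y_i)\in A$, $i\in J$, with weights $w_i=1/s(z_i)$. Repetitions are allowed. Call the family *sparse* if
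$$\ell_i^J:=\sum_{j\in J\setminus\{i\}}w_j\,\chi(z_i,z_j)\le\frac12\qquad\text{for all }i\in J.$$
Subfamilies of a sparse family are sparse. Let $G_{ij}=w_i\,s(x_i,y_j)\,w_j$, so that
$$G_{ii}=w_i,\qquad\sum_{j\ne i}(G_{ij}+G_{ji})=w_i\ell_i^J.$$

**Lemma 8.** *For a sparse family, the systems $\sum_jG_{ij}b_j=w_i$ and $\sum_ia_iG_{ij}=w_j$ have unique solutions. These lie in $[0,1]^J$ and satisfy $a_ib_i\ge1-\ell_i^J$. Define*
$$\Pi_J=\sum_{i,j\in J}a_iG_{ij}b_j\,\delta_{(x_i,y_j)}.$$
*If $Z=\|\Pi_J\|>0$, then $\Pi_J/Z$ has density ratio $Zs$. Moreover, for $k\in J$,*
$$\|\Pi_J-\Pi_{J\setminus\{k\}}-w_k\delta_{z_k}\|\le4w_k\ell_k^J,\qquad\|\Pi_J-\Pi_{J\setminus\{k\}}\|\le3w_k.\tag{5}$$

*Proof.* The map $b\mapsto(1-w_i^{-1}\sum_{j\ne i}G_{ij}b_j)_i$ is a contraction in the maximum norm and preserves $[0,1]^J$. The same holds for the system defining $a$. The two equations give $(1-a_i)+(1-b_i)\le\ell_i^J$, and hence $a_ib_i\ge1-\ell_i^J$.

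The marginals of $\Pi_J$ are $\sum_ia_iw_i\delta_{x_i}$ and $\sum_jb_jw_j\delta_{y_j}$. The measure $\Pi_J$ equals $s$ times their product, so normalizing gives the ratio $Zs$.

Let $a',b'$ be the solutions on $J'=J\setminus\{k\}$. For $i\in J'$,
$$w_i(b_i-b_i')=-\sum_{j\in J'\setminus\{i\}}G_{ij}(b_j-b_j')-G_{ik}b_k.$$
Put $\Sigma_b=\sum_{i\in J'}w_i|b_i-b_i'|$, and define $\Sigma_a$ likewise. Summing absolute values and using sparsity gives $\Sigma_b\le\Sigma_b/2+\sum_{i\ne k}G_{ik}$. Together with the analogous bound for $a$, this yields $\Sigma_a+\Sigma_b\le2w_k\ell_k^J$. Therefore
$$\sum_{i,j\in J'}G_{ij}|a_ib_j-a_i'b_j'|\le\sum_{i,j\in J'}G_{ij}\bigl(|a_i-a_i'|\,b_j+a_i'\,|b_j-b_j'|\bigr)\le\Sigma_a+\Sigma_b\le2w_k\ell_k^J.$$
The off-diagonal terms in row and column $k$ have total mass at most $w_k\ell_k^J$. The diagonal term differs from $w_k\delta_{z_k}$ by at most $w_k\ell_k^J$. This proves the first bound in (5), and the second follows from $\ell_k^J\le1/2$. ∎

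**Step 2: A random sparse family.** Let
$$\mathcal K=\{\varphi\in L^1(P):0\le\varphi\le2\cdot\mathbf 1_A\},$$
and take $\varphi_1,\dots,\varphi_M\in\mathcal K$. Consider $M$ independent slots. Slot $k$ contains a point $z_k\in dz$ with probability $\varphi_k(z)s(z)P(dz)/M$, and is empty otherwise. This is well defined because $\varphi_ks\le M$. Each slot also has an independent threshold $\tau_k$, uniform on $[0,1/2]$.

For an empty slot, set $w_k=0$ and interpret all terms containing $w_k$ as zero. For $F\ge0$,
$$\mathbb E[w_kF(z_k)]=\frac1M\int F\varphi_k\,dP\le\frac2M\int_AF\,dP.\tag{6}$$
For an occupied slot, let $\ell_k=\sum_{j\ne k}w_j\chi_{jk}$, where $\chi_{jk}=\chi(z_j,z_k)$. By (4) and (6),
$$\mathbb E[\ell_k\mid z_k]\le4\lambda,\qquad\sum_k\mathbb Ew_k^2\le\frac{2\eta}{N^2}.\tag{7}$$

Let $J$ be the set of occupied slots with $\ell_k\le\tau_k$. This family is sparse. Put $\Pi=\Pi_J$, and let $\Pi^{(k)}$ be the result of the whole construction after slot $k$ is emptied.

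Filling slot $k$ evicts an occupied slot $j\ne k$ exactly when $\ell_j-w_k\chi_{jk}\le\tau_j<\ell_j$. Given all the points, these events are independent over $j$ and have probabilities at most $2w_k\chi_{jk}$. Let $\sigma_k$ be the total evicted weight. Removing the evicted points one at a time and applying (5) gives
$$\|\Pi-\Pi^{(k)}\|\le3w_k+3\sigma_k,$$
$$\|\Pi-\Pi^{(k)}-w_k\delta_{z_k}\|\le3\sigma_k+4w_k\ell_k+w_k\mathbf 1\{\ell_k>\tau_k\}.$$
Given the points, the last expression has mean at most $(6+4+2)w_k\ell_k$. Hence
$$\mathbb E\bigl[\|\Pi-\Pi^{(k)}-w_k\delta_{z_k}\|\bigm|z_k\bigr]\le48\lambda w_k.\tag{8}$$

Next, expand $\sigma_k^2$ into diagonal and off-diagonal terms. Independence and (7) give
$$\mathbb E\sigma_k^2\le2\sum_{j\ne k}\mathbb E[w_j^2w_k\chi_{jk}]+(8\lambda)^2\,\mathbb Ew_k^2.$$
Summing over $k$ and using (7) again yields
$$\sum_k\mathbb E\sigma_k^2\le(8\lambda+64\lambda^2)\sum_k\mathbb Ew_k^2\le\sum_k\mathbb Ew_k^2.$$
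We conclude that
$$\sum_k\mathbb E\|\Pi-\Pi^{(k)}\|^2\le\frac{72\eta}{N^2}.\tag{9}$$

**Step 3: Removing the bias.** We show that some common choice $\varphi_k=\varphi$ gives
$$\mathbf 1_A\,P\le\mathbb E\Pi\le P.\tag{10}$$

The diagonal part of $\Pi$ is $\sum_{k\in J}a_kb_kw_k\delta_{z_k}$. By Lemma 8 and (7),
$$1\ge\mathbb E[a_kb_k\mathbf 1\{k\in J\}\mid z_k]\ge1-3\,\mathbb E[\ell_k\mid z_k]\ge1-12\lambda.$$
The off-diagonal part is at most $\sum_{i\ne j}w_iw_js(x_i,y_j)\delta_{(x_i,y_j)}$. By independence and (6), its mean is at most $4sQ=4\lambda P$. Thus $\mathbb E\Pi$ has a density $m_\varphi$ with respect to $P$, and
$$-24\lambda\le m_\varphi-\varphi\le4\lambda.$$
It follows that $\mathcal T\varphi=\mathbf 1_A(1+\varphi-m_\varphi)$ maps $\mathcal K$ into itself.

To compare $\varphi'$ with $\varphi$, switch the slots from one intensity to the other, one at a time. When slot $k$ is switched, neither the law of $\Pi^{(k)}$ nor the kernel
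$$\Theta_k(z)=\mathbb E[\Pi-\Pi^{(k)}-w_k\delta_{z_k}\mid z_k=z]$$
changes. The change in $\mathbb E\Pi$ is therefore
$$\frac1M(\varphi-\varphi')P+\frac1M\int\Theta_k(z)\,s(z)\,(\varphi-\varphi')(z)\,P(dz).$$
By (8), $s(z)\|\Theta_k(z)\|\le48\lambda$. Summing over the slots gives
$$\|(m_\varphi-\varphi)-(m_{\varphi'}-\varphi')\|_{L^1(P)}\le48\lambda\,\|\varphi-\varphi'\|_{L^1(P)}.$$
So $\mathcal T$ is a contraction on the closed set $\mathcal K$. At its fixed point, $m_\varphi=1$ on $A$ and $m_\varphi\le4\lambda$ off $A$. This proves (10), and we use this $\varphi$ from now on.

**Step 4: From one sample to $N$ samples.** The next lemma combines a Doob martingale with a Lindeberg-type expansion.

**Lemma 9.** *Let $\Xi$ be a random sub-probability measure determined by independent variables $\xi_1,\dots,\xi_M$. Let $\Xi^{(k)}$ be such a measure that does not depend on $\xi_k$. Then*
$$\bigl\|\mathbb E[\Xi^{\otimes N}]-(\mathbb E\Xi)^{\otimes N}\bigr\|\le2N^2\sum_k\mathbb E\|\Xi-\Xi^{(k)}\|^2.$$

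*Proof.* Let $\Xi_k=\mathbb E[\Xi\mid\xi_{1:k}]$ and $D_k=\Xi_k-\Xi_{k-1}$. Consider the polynomial $t\mapsto(\Xi_{k-1}+tD_k)^{\otimes N}$ on $[0,1]$. Its derivative at zero is linear in $D_k$, so it has conditional mean zero given $\xi_{1:k-1}$. Its second derivative has norm at most $N^2\|D_k\|^2$, because $\Xi_{k-1}+tD_k$ is a sub-probability measure. Hence
$$\|\mathbb E\,\Xi_k^{\otimes N}-\mathbb E\,\Xi_{k-1}^{\otimes N}\|\le\tfrac12N^2\,\mathbb E\|D_k\|^2.$$
By independence,
$$D_k=\mathbb E[\Xi-\Xi^{(k)}\mid\xi_{1:k}]-\mathbb E[\Xi-\Xi^{(k)}\mid\xi_{1:k-1}].$$
Jensen's inequality gives $\mathbb E\|D_k\|^2\le4\,\mathbb E\|\Xi-\Xi^{(k)}\|^2$. Summing over $k$ proves the lemma. ∎

Let $Z=\|\Pi\|$. Set $P'=\Pi/Z$ if $Z>0$, and $P'=P$ otherwise. By Lemma 8, $P'\in\mathcal M(r)$.

For any function with $|F|\le t$, the Efron–Stein inequality together with (4), (9) and (10) gives
$$\mathbb E\Bigl|\int F\,d\Pi-\int F\,dP\Bigr|\le t\zeta,\qquad\zeta:=\frac{11\sqrt\eta}N.\tag{11}$$
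In particular, $\mathbb E|Z-1|\le\zeta$.

Let $\Xi=\Pi/\max\{1,Z\}$. Radial retraction onto the unit ball of a normed space is 2-Lipschitz. Lemma 9 and (9) therefore give
$$\|\mathbb E[\Xi^{\otimes N}]-(\mathbb E\Xi)^{\otimes N}\|\le576\,\eta.$$
We also have $\|P'-\Xi\|+\|\Xi-\Pi\|=|Z-1|$. The $N$th tensor power is $N$-Lipschitz on sub-probability measures, so
$$\|\mathbb E[(P')^{\otimes N}]-P^{\otimes N}\|\le N\zeta+576\,\eta+NP(A^c)\le C\sqrt\eta.$$
This proves (a).

**Step 5: The information of $P'$.** Let $F=\log r-I(P)$ and $V=V(P)$. When $Z>0$, the ratio of $P'$ is $Z\lambda r$, so
$$I(P')=I(P)-\Delta+\log Z+\frac1Z\int F\,d\Pi.$$
With probability at least $1-2\zeta$, we have $|Z-1|\le1/2$. If $V=0$, then (10) shows that $F=0$ holds $\Pi$-almost everywhere, almost surely, and (b) and (c) follow.

Suppose that $V>0$, and split $F$ according to whether $|F|\le t$. Apply (11) to the bounded part and $\mathbb E\Pi\le P$ to the remainder. Since $\int F\,dP=0$, the choice $t=\sqrt{V/\zeta}$ gives
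$$\mathbb E\Bigl|\int F\,d\Pi\Bigr|\le t\zeta+\frac{2V}t\le10\,\eta^{1/4}\sqrt{V/N}.$$
Markov's inequality at level $\frac12\sqrt{V/N}$ proves (b).

Finally, $V(P')\le Z^{-1}\int F^2\,d\Pi$ and $\mathbb E\int F^2\,d\Pi\le V$. Markov's inequality at level $50V$ proves (c). ∎

### A.2 Proof of Theorem 3

We first control the dependence among in-batch negatives.

**Lemma 10.** *Let $h$ take values in $[0,1]$ and satisfy $\int h(x,y)P_Y(dy)\le1/K$ for all $x$. Put $\bar h=K\,\mathbb E_Qh$. Let $F_i$ be a vector-valued function of the batch of $i$, with $\mathbb E|F_i|^2\le\beta^2\bar h$. Suppose that for each $j\in\mathcal N_i$ there is $F_i^{(j)}$, not depending on pair $j$, with $|F_i-F_i^{(j)}|\le\beta h(x_j,y_i)$. Then $F=\sum_iF_i$ satisfies*
$$\mathbb E|F-\mathbb EF|^2\le6\beta^2N\bar h.$$

*Proof.* Obtain $F^{(j)}$ from $F$ by dropping $F_j$ and replacing $F_i$ with $F_i^{(j)}$ for $i\in\mathcal N_j$. Then
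$$|F-F^{(j)}|\le|F_j|+\beta\sum_{i\in\mathcal N_j}h(x_j,y_i).$$
Given $x_j$, the $K$ summands are independent, with a common mean $m\le1/K$. The second moment of their sum is at most $\mathbb E[Km+K^2m^2]\le2\bar h$. Now apply the Efron–Stein inequality. ∎

We use $h=\min\{1,r/K\}$. It satisfies the hypothesis by (1), and $\bar h=\omega:=\omega(K)$.

Let $\Phi$ be the vector of an orthonormal basis of $\mathcal F$ in $L^2(\mu_K)$, extended by zero where $r=0$. Then $|\Phi|\le\sqrt\Lambda$ everywhere. Write $\mathcal L(\theta)=L(re^{\theta\cdot\Phi})$, and let the subscript $ji$ denote evaluation at $(x_j,y_i)$.

Define a distribution $\pi_i$ on $\{0\}\cup\mathcal N_i$ with weights proportional to $K$ for the anchor $0$ and to $r_{ji}$ for $j$. Define $\pi_i^+$ on $\{0\}\cup\mathcal N_i^+$ in the same way. Give the anchor the feature vector $0$, and give $j$ the feature vector $\Phi_{ji}$. The function $\mathcal L$ is convex. Its gradient and Hessian at zero are the sums over $i$ of
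$$A_i=\mathbb E_{\pi_i^+}\Phi-\Phi_{ii}+\mathbb E_{\pi_i}\Phi,\qquad H_i=\operatorname{Cov}_{\pi_i^+}\Phi+\operatorname{Cov}_{\pi_i}\Phi.$$

**Means.** Let $\mathbb E_0$ refer to independent $y\sim P_Y$ and $x_1,\dots,x_K\sim P_X$. Put $S=\sum_jr(x_j,y)$ and $T=\sum_j(r\Phi)(x_j,y)$. A row containing the partner has density $r(x_1,y)$ with respect to this law. By symmetry,
$$\mathbb EA_i=\mathbb E_0\left[\frac SK\frac T{K+S}-\frac TK+\frac T{K+S}\right]=0.$$

Let $f=\theta\cdot\Phi$. Write each variance as a sum over pairs of outcomes, and keep only pairs involving the anchor. This gives
$$\theta^\top H_i\theta\ge\frac{Kr_{ii}f_{ii}^2}{(K+S_i^+(r))^2}+\sum_{j\in\mathcal N_i}\frac{Kr_{ji}f_{ji}^2}{(K+S_i(r))^2}.$$
Given the pair in a numerator, the other ratios in its denominator have total mean at most $K$. Jensen's inequality and $dP=r\,dQ$ yield
$$\mathbb E\,\theta^\top H_i\theta\ge\mathbb E_P\frac{K(r+K)f^2}{(2K+r)^2}\ge\frac18\,\mathbb E_P\bigl[\min\{1,K/r\}f^2\bigr]=\frac\omega8|\theta|^2.$$

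**Fluctuations.** Let $e_i=(1-\pi_i^+(i))+(1-\pi_i(0))\le2$. By concavity, the first summand has mean at most $\mathbb E_P[2K/(2K+r)]\le2\omega$. The second is at most $\sum_{j\in\mathcal N_i}h_{ji}$, which has mean $\omega$. Hence $\mathbb Ee_i^2\le6\omega$. Moreover,
$$|A_i|\le2\sqrt\Lambda\,e_i,\qquad\|H_i\|_F\le\operatorname{tr}H_i\le4\Lambda e_i.$$

Deleting an outcome $j\in\mathcal N_i$ from $\pi_i$ or $\pi_i^+$ and renormalizing moves mass at most $h_{ji}$. This changes the mean of $\Phi$ by at most $2\sqrt\Lambda\,h_{ji}$. It changes the covariance by at most $6\Lambda h_{ji}$ in Frobenius norm. Lemma 10, with $\beta=5\sqrt\Lambda$ and $\beta=12\Lambda$, gives
$$\mathbb E|\nabla\mathcal L(0)|^2\le C\Lambda N\omega,\qquad\mathbb E\|\nabla^2\mathcal L(0)-\mathbb E\nabla^2\mathcal L(0)\|_F^2\le C\Lambda^2N\omega.$$
Thus, outside an event of probability at most $C\Lambda^2/(\varepsilon^2N\omega)$,
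$$\nabla^2\mathcal L(0)\succeq\frac{N\omega}{16}\,\mathrm{Id},\qquad|\nabla\mathcal L(0)|<\frac{\varepsilon N\omega}{32e^2\sqrt\Lambda}.$$

**Localization.** If $|\theta|\le\varepsilon/\sqrt\Lambda$, then $\|\theta\cdot\Phi\|_\infty\le1$. Every class probability is then at least $e^{-2}$ times its value at zero, so $\nabla^2\mathcal L(\theta)\succeq e^{-2}\nabla^2\mathcal L(0)$. By Taylor's formula, $\mathcal L(\theta)>\mathcal L(0)$ on the sphere $|\theta|=\varepsilon/\sqrt\Lambda$.

By convexity, the set $\{\mathcal L\le\mathcal L(0)\}$ lies inside this sphere. This gives the existence of a minimizer and the bound $\|f\|_\infty\le\varepsilon$. Finally, $|\hat I(re^f)-\hat I(r)|\le\|f\|_\infty$, and Chebyshev's inequality gives $\Pr(|\hat I(r)-I(P)|>\varepsilon)\le V(P)/(\varepsilon^2N)$. ∎

### A.3 Proof of Theorem 1

**Upper bound.** Take $K=\nu=N-1$, and define
$$U(b)=\sum_i\frac K{K+e^bS_i^+(r)},\qquad W(b)=\sum_i\frac{e^bS_i(r)}{K+e^bS_i(r)}.$$
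Then $\partial_bL(e^br)=W(b)-U(b)$, and $T(b)=\sqrt{W(b)}-\sqrt{U(b)}$ is nondecreasing.

Suppose that the data have law $P$ and that $|b|\le1$. The change of measure in Appendix A.2 gives $\mathbb EW(b)=e^b\,\mathbb EU(b)$. Jensen's inequality gives
$$\mathbb EU(b)\ge N\,\mathbb E_P\frac K{K+e(K+r)}\ge\frac{N\omega(K)}7.$$
Each summand of $U$ or $W$ lies in $[0,1]$ and has mean at most $e\,\omega(K)$. Deleting $x_j$ from the $i$th summand changes it by at most $e\,h_{ji}$. By Lemma 10, both variances are at most $6e^2N\omega(K)$. Since $|\sqrt u-\sqrt m|\le|u-m|/\sqrt m$, there is a universal $C_0$ such that
$$\mathbb E\Bigl(T(b)-(e^{b/2}-1)\sqrt{\mathbb EU(b)}\Bigr)^2\le C_0.\tag{12}$$

Let $\mathcal B=\{b\in\mathbb R:|T(b)|\le10\sqrt{C_0}\}$, and report the interval
$$\hat I(r)+\mathcal B+\bigl[-10\sqrt{v/N},\,10\sqrt{v/N}\bigr].$$
Suppose that $P'\in\mathcal M(r)$ has ratio $e^{b'}r$. Applying (12) at zero to $P'$ and its own ratio shows that $b'\in\mathcal B$ with probability at least $0.99$. Also, $I(P')=b'+\mathbb E_{P'}\log r$. If $V(P')\le v$, Chebyshev's inequality therefore gives coverage at least $0.98$.

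For $N\ge\max\{2,N_*\}$, we have $N\omega(K)\ge N/(2N_*)$. If $N\ge CN_*$, then (12) at $b=\pm1/4$ and monotonicity give $\mathcal B\subseteq[-1/4,1/4]$ with probability at least $0.98$ under $P$. If also $N\ge1600v$, the interval has length at most one on this event.

**Lower bound.** Suppose that $\mathsf N_v(P)+v<cN_*$, and put $N=\lceil\mathsf N_v(P)+v\rceil$. Then $V(P)\le N\le2cN_*$. An interval with both required properties exists for $N$ samples, since extra samples can be ignored. Apply Theorem 2 with $\Delta=5$, so that $\eta\le2e^5c$.

Under $P$, the interval is contained in $[I(P)-1,I(P)+1]$ with probability at least $0.8$. By part (a), the same event has probability at least $0.8-C\sqrt\eta$ under the mixture of the laws $P'$.

By parts (b) and (c), we have $I(P')\le I(P)-3$ and $V(P')\le v$ with probability at least $0.98-C\eta^{1/4}$. Under the mixture, the interval therefore contains a point at most $I(P)-3$ with probability at least $0.9\,(0.98-C\eta^{1/4})$. The two events are disjoint, which is a contradiction for sufficiently small $c$. ∎

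### A.4 Proof of Proposition 4

By (3) and a union bound, with probability at least $1-N\omega(K)$ we have $r_{ii}>K\ge r_{ji}$ for all $i$ and all $j\in\mathcal N_i$. Choose $K<K'<\min_ir_{ii}$. Then $g_t$ tends to infinity on the matched pairs and to zero on the in-batch mismatched pairs.

Consequently $\hat I(g_t)\to\infty$, and every predicted class distribution tends to the point mass on the correct class. For a proper scoring rule, this point mass minimizes the loss of that class. By continuity, the empirical loss tends to its infimum, which is zero for (2). ∎

### A.5 Proof of Theorem 5

**The overlap exponent.** Let $\alpha$ attain the maximum defining $\Gamma(\kappa)$. Since $\min\{1,u\}\le u^\alpha$,
$$\omega(K)\le K^\alpha e^{-n\psi(\alpha)}=e^{-n\Gamma(\kappa)+o(n)}.$$

Let $P_\alpha=p_\alpha^{\otimes n}$, so that $dP_\alpha=e^{n\psi(\alpha)}r^{-\alpha}\,dP$. The law $p_\alpha$ is either a nondegenerate Gaussian or has the same finite support as $p$. Under $p_\alpha$, the variable $\log r_1$ is subexponential with mean $\psi'(\alpha)$. By Bernstein's inequality, the complement of
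$$D_n=\{|\log r-n\psi'(\alpha)|\le n^{2/3}\}$$
has $P_\alpha$-probability decaying faster than every power of $n$.

Optimality of $\alpha$ gives $\alpha(\kappa-\psi'(\alpha))=\min\{0,\kappa-\psi'(\alpha)\}$, including when $\alpha$ is an endpoint. Thus $\min\{1,K/r\}=(K/r)^\alpha e^{o(n)}$ uniformly on $D_n$, and
$$\min\{1,K/r\}\,dP=e^{-n\Gamma(\kappa)+o(n)}\,dP_\alpha\qquad\text{on }D_n.$$
We obtain
$$\omega(K)=e^{-n\Gamma(\kappa)+o(n)},\qquad d\mu_K\ge e^{-o(n)}\,\mathbf 1_{D_n}\,dP_\alpha.\tag{13}$$
This argument applies to all real $K\ge1$. Monotonicity of $t\omega(t)$ now gives $N_*=e^{nR_*+o(n)}$.

**Part (a).** Let $\mathcal C_n=[-n,n]^{2n}$ and $\mathcal F=\{f\mathbf 1_{\mathcal C_n}:f\in\mathcal P_k\}$. With probability tending to one, all pairs $(x_j,y_i)$ lie in $\mathcal C_n$. Since $\log r\in\mathcal P_k$, minimizing over critics in $\mathcal P_k$ is then the problem in Theorem 3. We show that $\Lambda=e^{o(n)}$.

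Orthonormalize the bivariate monomials of degree at most $k$ under $p_\alpha$, starting from the constant and discarding dependent ones. Form all products over the $n$ coordinate pairs with at most $k$ nonconstant factors. These are $n^{O(1)}$ orthonormal functions under $P_\alpha$, and their span contains $\mathcal P_k$. Let $\Upsilon$ be the sum of their squares. By Cauchy–Schwarz,
$$f^2\le\Upsilon\,\mathbb E_{P_\alpha}f^2\qquad\text{for }f\in\mathcal P_k.$$

Since $k$ is fixed, $\Upsilon\le n^{O(1)}$ on $\mathcal C_n$ and $\mathbb E_{P_\alpha}\Upsilon^2\le n^{O(1)}$. The $P_\alpha$-probability of $(D_n\cap\mathcal C_n)^c$ decays faster than every power of $n$. By Cauchy–Schwarz again, the integral of $\Upsilon$ over that set is eventually at most $1/2$. Together with (13), this gives, uniformly in $f\in\mathcal P_k$,
$$\mathbb E_{\mu_K}[f^2\mathbf 1_{\mathcal C_n}]\ge e^{-o(n)}\,\mathbb E_{P_\alpha}f^2\ge e^{-o(n)}\|f\mathbf 1_{\mathcal C_n}\|_\infty^2.$$
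So $\Lambda=e^{o(n)}$. As $N\omega(K)$ grows exponentially and $V(P)=O(n)$, Theorem 3 with $\varepsilon=1/n$ proves (a).

**Part (b).** By (13), $N\omega(K)\to0$. The critics $\log g_t$ of Proposition 4 belong to $\mathcal P_k$. Since $L$ is strictly positive, its infimum of zero is not attained.

**Part (c).** By continuity, choose $\delta>0$ with $\Gamma(R+3\delta)>R$. Apply Theorem 2 with $\Delta=3\delta n$. By (13), $\eta\to0$.

With probability tending to one over $P'$ and its sample, the estimator is at least $I(P)-\delta n$, while $I(P')\le I(P)-3\delta n+O(\sqrt n)$. By averaging, the same holds along a deterministic sequence of realizations of $P'$. ∎

### A.6 Proof of Corollary 6

Consider a standardized bivariate Gaussian with correlation $\rho$. After a rotation, the two coordinates have variances $1\pm\rho$ under $p$ and variance one under $p_X\otimes p_Y$. Gaussian integration gives
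$$\mathbb E_p\,r_1^{-\alpha}=\frac{(1-\rho^2)^{\alpha/2}}{\sqrt{1-\alpha^2\rho^2}},\qquad\psi(\alpha)=\alpha I(p)+\tfrac12\log(1-\alpha^2\rho^2),$$
where $I(p)=-\frac12\log(1-\rho^2)$. Concavity of the logarithm gives $\psi(\alpha)\ge\alpha(1-\alpha)I(p)$. A Taylor expansion gives the stated uniform limit.

In canonical coordinates, any Gaussian pair with finite MI is a product of such pairs and independent coordinates. Hence $\mathbb E_Pr^{-\alpha}\le e^{-\alpha(1-\alpha)I(P)}$, and
$$1=N_*\,\omega(N_*)\le N_*^{1+\alpha}e^{-\alpha(1-\alpha)I(P)}.$$
The function $\alpha(1-\alpha)/(1+\alpha)$ is maximized at $\alpha=\sqrt2-1$, where it equals $1/(3+2\sqrt2)$. This proves the inequality. Theorem 5 with $\rho\to0$ shows that the constant is optimal.

Finally, for $0\le\kappa\le I(p)$,
$$\max_{0\le\alpha\le1}\{\alpha(1-\alpha)I(p)-\alpha\kappa\}=\frac{(I(p)-\kappa)^2}{4I(p)}.$$
Equating this to $R$ gives $\sqrt{I(p)}=\sqrt R+\sqrt{R+\kappa}$, which is the stated boundary. ∎

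### A.7 Proof of Proposition 7

With $\nu=1$, we have $\partial_bL(e^br)=W_1(b)-U_1(b)$, where
$$U_1(b)=\sum_i\frac1{1+e^bS_i^+(r)},\qquad W_1(b)=\frac1K\sum_i\frac{e^bS_i(r)}{1+e^bS_i(r)}.$$
The derivative increases strictly from $-N$ to $N/K$, so it has a unique root $\hat b$. Choose $\gamma>0$ with $R<\Gamma_0-\alpha_0\gamma$, and put $\epsilon=(1-\alpha_0)\gamma/4$. We show that $W_1(-\epsilon n)>U_1(-\epsilon n)$ with probability tending to one.

**Upper bound on $U_1$.** Since $P(r\le e^{\gamma n})\le e^{-n(\Gamma_0-\alpha_0\gamma)}$, all $r_{ii}$ exceed $e^{\gamma n}$ with probability tending to one. Moreover,
$$\mathbb E_P\bigl[r^{-1}\mathbf 1\{r>e^{\gamma n}\}\bigr]\le e^{-n(1-\alpha_0)\gamma}\,\mathbb E_Pr^{-\alpha_0}=e^{-n(\Gamma_0+4\epsilon)}.$$
By Markov's inequality, with probability tending to one,
$$U_1(-\epsilon n)\le e^{\epsilon n}\sum_ir_{ii}^{-1}\le Ne^{-n(\Gamma_0+2\epsilon)}.$$

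**Lower bound on $W_1$.** Let $B$ be the set of pairs for which $|\log r|\le n^{2/3}$ and both marginal likelihood ratios of $P_{\alpha_0}$ with respect to $P$ are at most $e^{nd_0+n^{2/3}}$. Since $\psi'(\alpha_0)=0$, Chebyshev's inequality gives $P_{\alpha_0}(B)\to1$.

We have $dP_{\alpha_0}=e^{n\Gamma_0}r^{1-\alpha_0}\,dQ$, so $q:=Q(B)=e^{-n\Gamma_0+o(n)}$. Integrating the same density in one variable shows that every section of $B$, in either direction, has marginal probability at most
$$e^{-n(\Gamma_0-d_0)+2n^{2/3}}.$$
For large $n$, this is at most $1/K$.

Let $F_i$ be the indicator that $(x_j,y_i)\in B$ for some $j\in\mathcal N_i$. The bound on sections gives $Kq/2\le\mathbb EF_i\le Kq$. Lemma 10 with $h=\mathbf 1_B$ gives $\operatorname{Var}\sum_iF_i\le6NKq$. Since $2R>\Gamma_0$, we have $NKq\to\infty$. Hence $\sum_iF_i\ge NKq/4$ with probability tending to one, and on that event
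$$W_1(-\epsilon n)\ge\frac{Nq}8\,e^{-\epsilon n-n^{2/3}}=Ne^{-n(\Gamma_0+\epsilon)+o(n)}.$$

Comparing the two bounds gives $\hat b<-\epsilon n$. Since $\hat I(\hat g)=\hat b+\hat I(r)$ and $\hat I(r)-I(P)\to0$ in probability, the first claim holds with $\delta=\epsilon/2$.

For standardized Gaussians, Corollary 6 gives $\Gamma_0/I(p)\to1/4$. Both marginals of $p_\alpha$ are centered Gaussians with variance
$$\frac{1-\alpha\rho^2}{1-\alpha^2\rho^2}=1+O(\rho^2).$$
Therefore $d_0=O(\rho^4)=o(I(p))$. ∎
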